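# Near Misses Suffice: Safe Linear Bandits on Convex Action Sets with Unknown Feedback Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits in which $M$ unknown affine constraints must hold in every round, but a constraint is guaranteed to be observed only when its slack is at most a known width $w$. The agent does not know where feedback will arrive. It knows a single action whose slacks are all at least $\Delta$. For a convex action set in $\mathbb R^d$ and $R$-sub-Gaussian noise, we give a polynomial-time algorithm that, with high probability, never violates a constraint and has regret

$$\tilde{\mathcal O}\Big(\frac{R}{\Delta}\,d\sqrt T\Big)+\mathrm{poly}(d)\cdot\tilde{\mathcal O}\Big(\Big(1+\frac{R^2}{\Delta^2}\Big)\frac Gw\Big),$$

where $G$ bounds the variation of the constraints. The number of constraints enters only through logarithms. The first term is optimal up to logarithms even if every constraint is always observed. When $M\ge G/w$, the second is optimal up to logarithms and its high-degree polynomial in $d$. With the other parameters fixed, near-miss feedback is therefore as good as full feedback, up to logarithms, exactly when $w\gtrsim T^{-1/2}$. Convexity is essential: on star-convex sets the regret can be $\Omega(\sqrt{MT})$ with $M$ exponential in $d$. At an additional cost of order $T^{1/4}$, the upper bound extends to constraints observed through unknown smooth monotone links with positive slope at the threshold.

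## 1. Introduction

In a stochastic linear bandit (SLB), an agent repeatedly chooses a vector and receives a noisy reward whose mean is linear in that vector. The best achievable regret after $T$ rounds in dimension $d$ is of order $d\sqrt T$, up to logarithms (Lattimore & Szepesvári, 2020).

**Safe decision-making.** In a safe SLB, every action must also satisfy constraints that the agent has yet to learn. Most of the theory assumes that all constraints are measured in all rounds. Many monitoring systems instead report by exception, so that a quantity is seen only when it approaches its limit.

**Prior work on safe SLB.** Stage-wise constraints on actions were introduced by Amani et al. (2019). With full constraint feedback, optimistic methods have regret $\tilde{\mathcal O}(d\sqrt T)$ but solve intractable subproblems (Pacchiano et al., 2024; Hutchinson et al., 2024). Sampling methods are efficient and have regret $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ (Moradipari et al., 2021; Gangrade & Saligrama, 2025). Zhang et al. (2026) remove the dependence on the number of constraints in a quantum model that provides an exact membership test.

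Our starting point is the work of Varma et al. (2023), who motivate local feedback by constraints that are observed when close to violation. Their formal model gives each constraint a *known* feedback region and *its own* known safe action, and they obtain $\tilde{\mathcal O}(d\sqrt{MT})$ regret. They reduce the dependence on $M$ under additional angle and density assumptions. This leaves the motivating problem open. The region where an unknown constraint is close to violation is itself unknown, and there may be very many such regions.

**Modeling case study: combination dosing.** A trial tunes the doses of $d$ drugs while hundreds of markers must stay below their limits. A low baseline dose is known to be safe. The laboratory passes on a marker when it is near its limit, and may or may not pass on the others. The investigators cannot tell in advance which marker a new dose will trigger. How much do they lose by not seeing the full panel?

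**Our contributions**

1. For affine constraints on a convex action set, we show that the leading term of the regret is the same as under full feedback (Theorem 3.5). The algorithm runs in polynomial time and needs only one safe action. Reports outside the near-miss band may be chosen adversarially.

2. We show that locality has an unavoidable additive cost of order $G/w$, which becomes $(1+R^2/\Delta^2)G/w$ when $M\ge G/w$ (Theorem 4.1). This matches our upper bound up to logarithms and a polynomial in $d$.

3. We show that star-convexity, which suffices under full feedback, does not suffice here. It can force a factor $\sqrt M$ with $M$ exponential in $d$ (Theorem 4.2).

4. We extend the upper bound to affine functions observed through unknown smooth monotone links, with no safety gap at the optimum (Theorem 5.2). This covers one-bit alarms under smooth median-zero noise.

*Table 1. Leading regret terms, omitting logarithms, noise level, safety gap and additive terms.*

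| Work | Constraint feedback | Safe actions known | Regret | Efficient |
|---|---|---|---|---|
| Pacchiano et al. (2024) | Full | One | $d\sqrt T$ | No |
| Gangrade & Saligrama (2025) | Full | One | $d^{3/2}\sqrt T$ | Yes |
| Varma et al. (2023), UCB | Known regions | $M$ | $d\sqrt{MT}$ | No |
| Varma et al. (2023), TS | Known regions | $M$ | $d^{3/2}\sqrt{MT}$ | Yes |
| **This work** (convex action set) | **Near misses** | **One** | $d\sqrt T$ | **Yes** |

The main idea is a dichotomy. Play $\tilde{\mathcal O}(d)$ well-spread, safe, nearly optimal actions. A constraint reported at all of them can be estimated as accurately as under full feedback. A constraint that is silent at even one of them has slack $\tilde\Omega(w/d)$ at their average. After moving toward that average, the agent needs to locate such constraints only coarsely, and it can do this for all of them at once.

The results are theoretical. In particular, our unoptimized accounting gives a factor of about $d^{19}$ in the additive term, and we do not determine its correct dependence on $d$.

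## 2. Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$ and $[M]=\{1,\dots,M\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Reward model.** In round $t$ the agent plays $x_t\in D_0\subset\mathbb R^d$ and observes $r(x_t)+\xi_t^0$. The function $r(x)=\mu^\top x+c_0$ is unknown. The intercept lets us place the known safe action at the origin.

**Safety constraints.** Constraint $i\in[M]$ requires $\gamma_i^\top x+c_i\le\tau$, where $\gamma_i$ and $c_i$ are unknown. Its slack is $s_i(x)=\tau-\gamma_i^\top x-c_i$, and

$$D^{\rm safe}=\{x\in D_0:\ s_i(x)\ge0\text{ for all }i\}.$$

In round $t$ a monitor selects a set $I_t\subseteq[M]$. The agent sees the pairs $(i,\ s_i(x_t)+\xi_t^i)$ for $i\in I_t$.

**Regret.** Let $x^*$ maximize $r$ over $D^{\rm safe}$. Put $r^*=r(x^*)$, $\operatorname{gap}(x)=r^*-r(x)$ and $R_T=\sum_{t\le T}\operatorname{gap}(x_t)$.

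**Assumption 2.1 (Sub-Gaussian noise).** Given the entire past and $x_t$, each $\xi_t^i$, $0\le i\le M$, is centered and $R$-sub-Gaussian. Independence across $i$ is not required.

**Assumption 2.2 (Convexity and boundedness).** The set $D_0$ is compact and convex, and is given by a separation oracle. It lies within distance $L$ of the origin and contains some ball of radius $L_0>0$. On $D_0$ we have $r(x)\in[0,1]$ and $|s_i(x)-s_i(0)|\le G$.

**Assumption 2.3 (One known safe action).** We have $0\in D_0$ and $s_i(0)\ge\Delta$ for all $i$.

**Assumption 2.4 (Near misses are reported).** The set $I_t$ contains every $i$ with $s_i(x_t)\le w$. It is otherwise arbitrary and may depend on the past and on the current noise.

The agent knows $T,M,R,L,L_0,G,\Delta$ and $w$. We take $0<w\le\Delta\le\min\{1,G\}$, which can be arranged by weakening these bounds. Assumption 2.4 includes full feedback. It also includes fixed unknown feedback regions $\Gamma_i\supseteq\{s_i\le w\}$.

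## 3. Safe Near-Miss Elimination

Our algorithm, Safe-NME, has three elements: probing a ray, searching a convex set, and eliminating actions in phases. It has a curvature parameter $\zeta$, which is zero until Section 5.

Rescale so that $L=1$, and normalize volume so that the unit ball has volume one. Divide all constraint readings by $\Delta$, and put

$$\sigma_i=s_i/\Delta,\qquad \rho=R/\Delta,\qquad \kappa=G/\Delta,\qquad \omega=w/\Delta,\qquad \nu=1+\zeta.$$

For a failure probability $\delta\in(0,1)$ and large absolute constants $C_0,C_1$, let

$$\ell=\Big\lceil C_0\log\frac{2dMT\nu GL}{wL_0\delta}\Big\rceil,\qquad N=8d\ell,\qquad \alpha=\frac1{768\,d^{7/2}\ell}.$$

We write $\mathsf P$ for any quantity bounded by $(d\ell\nu)^C$. Phase $k\ge1$ uses

$$\varepsilon=2^{-k-7},\qquad \omega_k=\min\Big\{\omega,\sqrt{\frac{\varepsilon}{C_1\zeta N}}\Big\},\qquad \beta=\frac{\omega_k}{1000\kappa N},\qquad \eta=\max\{\varepsilon,\beta\},\tag{1}$$

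with $\omega_k=\omega$ when $\zeta=0$. These quantities are nonincreasing in $k$. A phase is *fine* if $\varepsilon\le\beta$ and *coarse* otherwise.

We measure infeasibility by the convex function

$$h(x)=\max\Big\{0,\ \max_i\frac{-\sigma_i(x)}{\sigma_i(0)}\Big\}.$$

For $x\in D_0$, the number $a(x)=1/(1+h(x))$ is the largest $a\le1$ for which $ax$ is safe. The radial view of safe bandits appears in Hutchinson et al. (2024).

**Probing.** The routine $\mathrm{Probe}(x)$ estimates $h(x)$ by walking from $0$ toward $x$. As in Lipschitz safe exploration (Sui et al., 2015), each step is certified before it is taken. Let $\lambda=1/\lceil32\nu/(\alpha\beta)\rceil$ and $a_j=j\lambda$. Start with $j=1$ and $v=1$, and repeat:

1. If $a_j=1$, return $0$.
2. Put $u=v/(16\nu)$. Play $a_{j-1}x$ and $a_jx$, each $1+\lceil2\rho^2\ell/u^2\rceil$ times. For each constraint reported in all these rounds, form a *forecast*: twice its mean reading at $a_jx$ minus its mean reading at $a_{j-1}x$.
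3. If all forecasts are at least $4u$, the test *passes* and $j$ increases by one. Otherwise it *fails*. In that case return $1/a_j-1$ if $v\le\alpha(1-a_j+\eta)/16$, and halve $v$ if not.

The lemmas below hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A.1.

**Lemma 3.1.** *On $\mathcal E$, for $x\in D_0$, $\mathrm{Probe}(x)$ plays only safe actions and returns a value $\hat h(x)$ with*

$$h(x)\le\hat h(x)\le h(x)+\alpha(h(x)+\eta).$$

*If $\operatorname{gap}(x)\le C(\eta+h(x))$, its regret is at most $\mathsf P(1+\rho^2)/\beta$.*

The error is relative, so the agent never pays to measure a bad direction precisely. This is why the cost scales as $1/w$ rather than $1/w^2$.

**Searching.** The routine $\mathrm{Search}(K')$ looks for a nearly safe point of a known closed convex set $K'\subseteq D_0$. It is a zeroth-order ellipsoid method in the style of Nemirovski & Yudin (1983) and Agarwal et al. (2013), adapted to relative errors. It uses the gradient estimator of Flaxman et al. (2005).

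Start from the unit ball and run $17d^2\ell$ iterations. In each, use coordinates in which the current ellipsoid is the unit ball.

1. Probe the center $x$ and store its value. If the value is at most $16\eta$, return $x$.
2. Probe the $2d$ points $x\pm e_j/(2d\ell)$. If one has at least twice the stored value, move $x$ there, store its value and repeat this step.
3. Put $b=24d\alpha$ and draw $\lceil d\ell/\alpha^2\rceil$ uniform unit vectors $U$. Let $\hat g$ be the average of $(d/b)\hat h(x+bU)U$. Return "none" if $\hat g=0$, and otherwise keep the half-space $\{y:\hat g^\top(y-x)\le0\}$.

If a point in step 1 or 2 lies outside $K'$, do not probe it. Instead, keep a half-space that contains $K'$ and has that point on its boundary. Once a half-space is chosen, update the ellipsoid by Lemma D.1 and begin the next iteration. After the last iteration, return "none".

**Lemma 3.2.** *On $\mathcal E$, $\mathrm{Search}(K')$ makes at most $\mathsf P$ probes, all in $K'$. Any point it returns lies in $K'$ and has $h\le16\eta$. It returns a point whenever $\operatorname{vol}\{y\in K':h(y)\le\eta\}\ge e^{-d\ell}$.*

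**Eliminating.** The algorithm maintains a convex set $K$ and a safe anchor $p$. Write $\Pi(x)=(7x+p)/8$ and $\phi(x)=(1,x)$. The design step combines determinant doubling (Awerbuch & Kleinberg, 2008) with the Gaussian-width criterion for experimental design (Katz-Samuels et al., 2020).

---

**Algorithm 1: Safe-NME**

Set $K=D_0$ and $p=0$. Run phases $k=1,2,\dots$ until one with $\varepsilon\le\varepsilon_{\min}$ is complete, and then play $p$ for the remaining rounds. Each phase has five steps.

1. **Design.** Set $x_1=\mathrm{Search}(K)$. Given $x_1,\dots,x_m$, let $V=e^{-\ell}I+\sum_j\phi(x_j)\phi(x_j)^\top$. Draw a uniform unit vector $U\in\mathbb R^{d+1}$ and search both sets $K\cap\{\pm U^\top V^{-1/2}\phi\ge1\}$. If a point is found, append one such point. Stop after $20\ell$ consecutive unsuccessful draws.

2. **Sample.** Play each of $p,\Pi(x_1),\dots,\Pi(x_m)$ exactly $n=1+\lceil C_1\rho^2d\ell/\varepsilon^2\rceil$ times. For a signal observed throughout, with mean readings $\bar y_0,\dots,\bar y_m$, use the estimate
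$$x\mapsto\frac87\,\phi(x)^\top V^{-1}\sum_{j=1}^m\phi(x_j)\bar y_j-\frac17\,\bar y_0.\tag{2}$$
Denote these estimates by $\hat r$ and $\hat\sigma_i$.

3. **Classify.** In a fine phase, call $i$ *tight* if it was reported throughout step 2 and all its mean readings are at most $\omega_k$. Call it *loose* otherwise. In a coarse phase no constraint is tight. Put $K'=K\cap\{\hat\sigma_i\ge-\varepsilon\text{ for all tight }i\}$.

4. **Eliminate.** Starting at $\theta=\hat r(x_1)+257\varepsilon$, lower $\theta$ in steps of $\varepsilon$ until $\mathrm{Search}(K'\cap\{\hat r\ge\theta\})$ returns a point. Call this threshold $\hat\theta$. The next set is $K'\cap\{\hat r\ge\hat\theta-76\varepsilon\}$.

5. **Re-anchor.** The next anchor is $p'=(1-112\varepsilon)z$, where $z=\frac1{16}p+\frac{15}{16m}\sum_j\Pi(x_j)$.

---

### 3.1. Theoretical guarantees for Safe-NME

In a given phase, let $Q=\{x\in K:h(x)\le\eta\}$ and $Q^+=\{x\in K:h(x)\le16\eta\}$. Call phase $k$ *sound* if the following hold at its start:

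- **(a)** $x^*\in K$ and $\operatorname{vol}(K\cap D^{\rm safe})\ge(L_0/\kappa)^d\,256^{-d(k-1)}$.
- **(b)** The anchor $p$ is safe, and so is $\Pi(x)$ for every $x\in Q^+$.
- **(c)** $\operatorname{gap}\le256\varepsilon$ on $Q^+$, and $\operatorname{gap}(p)\le1024\varepsilon$.

**Lemma 3.3 (Dichotomy).** *On $\mathcal E$, a sound phase has $m<N$ and $|\hat r-r|\le\varepsilon$ on $Q^+$. If the phase is fine, each tight constraint has $|\hat\sigma_i-\sigma_i|\le\varepsilon$ on $Q^+$, and each loose constraint has $\sigma_i(z)\ge\omega_k/(4N)$.*

**Theorem 3.4 (Safety).** *On $\mathcal E$, every phase is sound, the final anchor satisfies (b) and (c), and every action is safe. In each phase, $r^*-3\varepsilon<\hat\theta\le r^*+74\varepsilon$.*

The proofs are in Appendices A.4 and A.5. Tight constraints are protected by their estimates. Loose constraints need no estimate, because the slack they have at the anchor absorbs the error of the search.

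**Theorem 3.5 (Regret bound).** *Suppose Assumptions 2.1–2.4 hold, and run Safe-NME with $\zeta=0$ and $\varepsilon_{\min}=1/T$. With probability at least $1-\delta$, all actions are safe,*

$$R_T\le C\,\frac R\Delta\,d\ell\sqrt T+(d\ell)^C\Big(1+\frac{R^2}{\Delta^2}\Big)\frac Gw,$$

*and the algorithm uses $\mathrm{poly}(d,\ell,M,T)$ matrix operations and oracle calls.*

The proof is in Appendix A.6. All tight constraints share the same samples, which produces the first term. The probes produce the second, since their tolerance $\eta$ stops shrinking at $\beta$.

**Extension: several regions.** The same method handles constraints that apply only locally.

**Corollary 3.6.** *Suppose the action set is a disjoint union of $J$ known convex regions. Each has its own constraints, enforced only there, and satisfies Assumptions 2.1–2.4 about its own safe action. Define $\ell$ with $\delta/J$ in place of $\delta$. A polynomial-time algorithm is, with probability at least $1-\delta$, safe in all rounds with*

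$$R_T\le C\rho\,d\ell\sqrt{JT}+J(d\ell)^C(1+\rho^2)G/w.$$

With one constraint per region, this is the affine model of Varma et al. (2023) for disjoint convex bodies. The square root counts regions, however many constraints each one carries.

## 4. Lower Bounds

Call an algorithm *admissible* if, on every instance, all its actions are safe with probability at least $7/8$. Let $\bar R_T=\mathbb E[R_T\mathbf 1\{\text{all actions are safe}\}]$. The instances below have a known reward, independent $\mathcal N(0,R^2)$ noise with $R>0$, and fixed feedback regions. Throughout this section, $w\le\Delta/2$ and $G\ge4\Delta$.

**Theorem 4.1 (Convex sets).** *For every $d\ge2$ there is a convex action set on which every admissible algorithm has the following properties.*

*(i) If $T\ge\rho^2d^2$, some instance with full feedback gives $\bar R_T\ge c\rho\,d\sqrt T$.*

*(ii) Some instance satisfying Assumptions 2.1–2.4 gives*

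$$\bar R_T\ge c\min\Big\{T,\ \frac Gw+\rho^2\min\Big\{M,\frac Gw\Big\}\Big\}.$$

Fix $d,R,\Delta,G$, and let $M$ be at most polynomial in $T$. Theorem 4.1 and Theorem 3.5 with $\delta=1/(8T)$ then show that the minimax value of $\bar R_T$ is

$$\tilde\Theta\big(\min\{T,\ \sqrt T+1/w\}\big).$$

**Theorem 4.2 (Star-convex sets).** *Let $8\le M\le e^{(d-1)/256}$ and $T\ge\rho^2M$. There is an action set, star-convex about $0$, on which every admissible algorithm has $\bar R_T\ge c\rho\sqrt{MT}$ for some instance. These instances satisfy Assumptions 2.1–2.4 except for convexity.*

The proofs are in Appendix B. On a star-convex set, the average of good actions need not be playable, so the dichotomy cannot be used.

## 5. Linear Bandits with Nonlinear Constraints

**Safety constraints.** Now constraint $i$ requires $f_i(x)\le\tau$, and a report contains $\tau-f_i(x_t)+\xi^i_t$.

**Assumption 5.1 (Unknown smooth links).** We have $\tau-f_i(x)=g_i(s_i(x))$, where the $s_i$ are unknown affine functions. Each $g_i:\mathbb R\to\mathbb R$ is unknown and nondecreasing, with $g_i(0)=0$ and $g_i'(0)=1$. Its derivative is $(\zeta/\Delta)$-Lipschitz for a known $\zeta$.

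Assumptions 2.2–2.4 still refer to the $s_i$. Any positive slope at the threshold can be absorbed into $s_i$, so a logistic toxicity curve is one example. A link may be nonconvex, and it may be flat away from the threshold.

Like Varma et al. (2023), we use a first-order Taylor approximation. They allow general smooth constraints but require the optimum to have a safety gap. Our class is narrower, and the constraints may be active at the optimum. We linearize only tight constraints, and the shrinking band $\omega_k$ in (1) controls the remainder.

**Theorem 5.2 (Regret bound).** *Suppose Assumptions 2.1–2.4 and 5.1 hold, and run Safe-NME with $\varepsilon_{\min}=T^{-1/2}$. With probability at least $1-\delta$, all actions are safe and*

$$R_T\le C(1+\rho)\,d\ell\sqrt T+(d\ell\nu)^C(1+\rho^2)\Big(\frac Gw+\frac G\Delta\,T^{1/4}\Big).$$

**Corollary 5.3 (One-bit alarms).** *Consider affine constraints under Assumptions 2.1–2.3. Suppose the only constraint feedback is the set $\{i:s_i(x_t)+\xi^i_t<0\}$. Suppose also that, given the past and $x_t$, each $\xi_t^i$ with $i\ge1$ has a fixed unknown law with median zero. Its density is $B$-Lipschitz and its value at zero lies in $[q_-,q_+]$, where $B$ and $q_\pm>0$ are known. Then, with probability at least $1-\delta$, Safe-NME is safe in all rounds and has regret*

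$$\tilde{\mathcal O}\Big(\frac{(1+R)\,d\sqrt T}{\min\{1,q_-\Delta\}}\Big)+\tilde{\mathcal O}(T^{1/4}).$$

*The second term hides a polynomial in $d,R,B,G,q_+,1/q_-$ and $1/\Delta$.*

The proofs are in Appendix C.

# Appendix

Appendix A analyzes Safe-NME for general $\zeta\ge0$. Appendix B proves the lower bounds, Appendix C deduces the nonlinear results, and Appendix D states two tools from the literature.

## A. Proofs of Section 3

### A.1. Preliminaries and the good event

Let $\psi_i(s)=g_i(\Delta s)/\Delta$, which is the identity for affine constraints. A normalized reading has mean $\psi_i(\sigma_i(x))$, and $\psi_i(s)$ has the sign of $s$. Smoothness gives

$$|\psi_i(s)-s|\le\zeta s^2/2,\qquad|\psi_i(s+e)-2\psi_i(s)+\psi_i(s-e)|\le\zeta e^2.\tag{3}$$

Applying the first inequality at $\min\{s,1/\nu\}$ and using monotonicity yields

$$\psi_i(s)\ge\min\{s,1\}/(2\nu)\qquad(s\ge0).\tag{4}$$

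On $D_0$ we have $h\le\kappa-1$, so $a(x)\ge1/\kappa$. Since $\sigma_i$ is affine, $\sigma_i(0)\ge1$ and $\sigma_i(a(x)x)\ge0$,

$$\sigma_i(ax)\ge1-\frac a{a(x)}\quad(0\le a\le a(x)),\qquad\sigma_i(x)\ge-h(x)\min\{\sigma_i(0),\kappa\}.\tag{5}$$

The bound with $\kappa$ uses $\sigma_i(x)-\sigma_i(a(x)x)\ge-\kappa(1-a(x))$.

We always take $\varepsilon_{\min}\in[1/T,1]$, so every phase has $2^k\le2T$ and $\varepsilon\ge\varepsilon_{\min}/256$. For large $C_0$ it follows that

$$(L_0/\kappa)\,256^{-k}\ge e^{-\ell},\qquad\log_2(\kappa/\eta)\le\ell-1,\qquad\log(24d\ell)\le\ell.\tag{6}$$

For a design matrix $V$ and a standard Gaussian vector $\mathbf g\in\mathbb R^{d+1}$, define

$$Z(y)=\sup_{x\in Q}|y^\top V^{-1/2}\phi(x)|,\qquad W=\mathbb E Z(\mathbf g),\qquad\Lambda=\sup_{x\in Q}\|\phi(x)\|_{V^{-1}}.$$

Considering one $x$ at a time shows that $\Lambda\le\sqrt{\pi/2}\,W$.

We consider only steps begun by round $T$, and set later noise to zero. All $M+1$ normalized signals have $\rho$-sub-Gaussian noise, because $\Delta\le1$. The event $\mathcal E$ consists of four statements.

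**(E1)** In every prescribed block of $n'$ plays of one action, the average noise of every signal, reported or not, has magnitude at most $\rho\sqrt{2\ell/n'}$.

Each such bound fails with conditional probability at most $2e^{-\ell}$.

**(E2)** Whenever step 3 of Search starts at an $x$ with $h\le2h(x)$ on the sampling sphere, the average of $(d/b)h(x+bU)U$ is within $h(x)/8$ of its mean.

Each coordinate of a summand is bounded by $h(x)/(12\alpha)$. Hoeffding's inequality with deviation $h(x)/(8\sqrt d)$ bounds the failure probability by $2de^{-\ell}$.

**(E3)** No design matrix with $W>20\sqrt{d+1}$ receives $20\ell$ draws that all have $Z(U)\le2$.

The function $Z$ is $\Lambda$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb EZ(\mathbf g)^2\le(1+\pi/2)W^2$. The Paley–Zygmund inequality then gives $\mathbb P(Z(\mathbf g)\ge W/2)\ge0.09$. Markov's inequality gives $\mathbb P(\|\mathbf g\|\ge W/4)\le0.04$. Hence $\mathbb P(Z(U)>2)\ge1/20$, and the failure probability is at most $e^{-\ell}$.

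**(E4)** In every Sample step and for every signal, the average noises $\bar\xi_j$ at the points $\Pi(x_j)$ satisfy

$$\sup_{x\in Q}\Big|\phi(x)^\top V^{-1}\sum_j\phi(x_j)\bar\xi_j\Big|\le C\rho W\sqrt{\ell/n}.$$

The design and $Q$ are fixed before sampling, and $\sum_j\phi(x_j)\phi(x_j)^\top\preceq V$. So $V^{-1/2}\sum_j\phi(x_j)\bar\xi_j$ is conditionally a $(\rho/\sqrt n)$-sub-Gaussian vector. Theorem D.2 bounds the failure probability by $2e^{-\ell}$.

There are at most $T$ blocks, $T$ gradient estimates, $T$ design matrices and $T$ phases, since each is accompanied by at least one round. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

Statements (E1) and (E4) concern the noise whether or not it is reported, and the algorithm averages only complete blocks. The monitor's choices therefore cause no selection bias. The rest of Appendix A is deterministic on $\mathcal E$. If the horizon interrupts a routine, its safety and cost bounds apply to the part executed.

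### A.2. Proof of Lemma 3.1

Write $h=h(x)$ and $q=1-a(x)+\eta$. The choice of $\lambda$ gives

$$\lambda\le\alpha\eta/32,\qquad\kappa\lambda\le\alpha\omega_k/(32\nu).$$

**Safety.** We show by induction that $a_j\le a(x)$ and $v\ge\alpha q/32$. Both hold initially. The value $v$ is halved only when $v>\alpha(1-a_j+\eta)/16\ge\alpha q/16$, which preserves the second claim.

Since $\zeta\omega_k^2\le\varepsilon\le\eta$, we have $\zeta\kappa^2\lambda^2\le\alpha\eta/(512\nu)\le u$. By (E1) and (3), each forecast is within $4u$ of $\psi_i(\sigma_i(a_{j+1}x))$.

Suppose a test passes. Every constraint with a forecast then holds at $a_{j+1}x$. Any other constraint was silent at $a_{j-1}x$ or $a_jx$, so its normalized slack at $a_{j+1}x$ is at least $\omega-2\kappa\lambda\ge0$. This completes the induction.

Suppose a test fails. Then some $i$ has $\psi_i(\sigma_i(a_{j+1}x))<8u$, so $\sigma_i(a_{j+1}x)<v$ by (4). By (5),

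$$a_{j+1}>(1-v)\,a(x).\tag{7}$$

**Accuracy.** If the routine returns at $a_j=1$, then $h=0$. Otherwise it returns $\hat h=1/a_j-1\ge h$ after a failed test, and (7) gives

$$\hat h-h\le v(1+\hat h)+\lambda(1+\hat h)^2.$$

The stopping rule bounds the first term by $\alpha(\hat h+\eta)/8$. It also gives $v\le1/8$, so $1+\hat h\le2/a_{j+1}\le3\kappa$. Thus $(1+\hat h)^2\le1+4\kappa\hat h$, and the second term is also at most $\alpha(\hat h+\eta)/8$. Rearranging gives $\hat h-h\le\alpha(h+\eta)$.

**Regret.** Fix a value of $v$. Throughout its use, $a_{j+1}>(1-2v)a(x)$. This follows from (7) for the preceding failure, and is trivial for $v=1$. Hence at most $2v/\lambda+2\le4v/\lambda$ tests use this value, and each action $ax$ played has $1-a\le q+2v$.

We have $q\ge\frac12\min\{1,h+\eta\}$ and $\operatorname{gap}\le1$, so the hypothesis gives $\operatorname{gap}(x)\le Cq$. Therefore

$$\operatorname{gap}(ax)=a\operatorname{gap}(x)+(1-a)\operatorname{gap}(0)\le C(q+v)\le Cv/\alpha.$$

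A test lasts at most $C(1+\nu^2\rho^2\ell/v^2)$ rounds. The regret at this value of $v$ is thus at most $C(1+\nu^2\rho^2\ell)/(\alpha\lambda)$. There are at most $C\ell$ values of $v$, and $1/\lambda\le\mathsf P/\beta$. ∎

### A.3. Proof of Lemma 3.2

A returned point lies in $K'$ and has $h\le\hat h\le16\eta$. In step 2, the stored value starts above $16\eta$, at least doubles with each move, and never exceeds $2\kappa$. By (6) there are at most $\ell-1$ moves. Hence every cut passes through a point within $1/(2d)$ of the center, and the number of probes is at most $\mathsf P$.

We claim that no cut removes a point $y\in K'$ of the current ellipsoid with $h(y)\le\eta$. This is clear for cuts that contain $K'$, so consider step 3 and put $H=h(x)$. Lemma 3.1 gives $H>8\eta$, and gives $h\le4H$ at the $2d$ neighbors of $x$.

The convex hull of these neighbors lies in $K'$ and contains the ball of radius $1/(2d^{3/2}\ell)=16db$ about $x$. So all probes in step 3 lie in $K'$, and convexity gives

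$$h(x+bU)\le H+\frac{3H}{16d}.$$

Let $Y$ be uniform in the ball of radius $b$. The divergence theorem and Jensen's inequality give

$$g:=\mathbb E\nabla h(x+Y)=\frac db\,\mathbb E[h(x+bU)U],$$

$$\mathbb E[\nabla h(x+Y)^\top Y]=d\big(\mathbb Eh(x+bU)-\mathbb Eh(x+Y)\big)\le\frac{3H}{16}.$$

Averaging the subgradient inequality at $x+Y$ yields $h(y)\ge13H/16+g^\top(y-x)$. Since $h(y)\le H/8$, we get $g^\top(y-x)\le-11H/16$.

The probe errors change $\hat g$ by at most $(d/b)\,3\alpha H=H/8$. Together with (E2), this gives $\|\hat g-g\|\le H/4$. As $\|y-x\|\le2$, we conclude that $\hat g^\top(y-x)<0$. This proves the claim, and shows that $\hat g=0$ only if no such $y$ exists.

After $17d^2\ell$ cuts the ellipsoid has volume below $e^{-d\ell}$ by Lemma D.1, which proves the last assertion. ∎

### A.4. Proof of Lemma 3.3

**The design.** By (a) and (6), $\operatorname{vol}Q\ge256^de^{-d\ell}$, so the first search succeeds. All design points lie in $Q^+$. Each appended point has $\|\phi\|_{V^{-1}}\ge1$ and so at least doubles $\det V$. At every stage, therefore,

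$$2^{m-1}\le(1+2me^{\ell})^{d+1}.$$

By (6) this fails at $m=8d\ell$, so $m<N$.

An unsuccessful draw has $Z(U)\le2$. To see this, suppose $Z(U)>2$ is attained at $y\in Q$. On the set $\frac34y+\frac14Q\subseteq Q$, the function $U^\top V^{-1/2}\phi$ has constant sign and magnitude at least $Z(U)/2>1$. This set has volume at least $e^{-d\ell}$, so one of the two searches succeeds.

By (E3), the final matrix therefore has $W\le20\sqrt{d+1}$, and hence $\Lambda\le C\sqrt d$.

**The classification.** All points played in the Sample step are safe by (b). In a fine phase, $\zeta\omega_k^2\le\varepsilon\le\omega_k/1000$. By (E1), mean readings are accurate to within $\varepsilon$. By (3),

$$\psi_i(\omega_k/2)<\omega_k-\varepsilon,\qquad\psi_i(2\omega_k)>\omega_k+\varepsilon.$$

A loose constraint was silent at some played point, or had a mean reading above $\omega_k$ there. In both cases $\sigma_i\ge\omega_k/2$ at that point. Its slack is nonnegative at the other points, and each point has weight at least $1/(2N)$ in $z$. Hence $\sigma_i(z)\ge\omega_k/(4N)$.

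A tight constraint has $0\le\sigma_i\le2\omega_k$ at all played points. Its Taylor remainders there are at most $2\zeta\omega_k^2\le2\varepsilon/(C_1N)$.

**The estimates.** Let $F$ be $r$ or a tight $\sigma_i$, and write $F(\Pi(x))=\vartheta^\top\phi(x)$. On $D_0$ we have $|F|\le4\kappa$, and $F$ varies by at most $2\kappa$. Since $D_0$ contains a ball of radius $L_0$, it follows that $\|\vartheta\|\le5\kappa/L_0$.

Write $\bar y_j=\vartheta^\top\phi(x_j)+\bar\xi_j+b_j$, where $b_j$ is the Taylor remainder, which is zero for the reward. With $\hat\vartheta=V^{-1}\sum_j\phi(x_j)\bar y_j$,

$$\hat\vartheta-\vartheta=V^{-1}\sum_j\phi(x_j)(\bar\xi_j+b_j)-e^{-\ell}V^{-1}\vartheta.$$

We have $\|\sum_j\phi(x_j)b_j\|_{V^{-1}}^2\le\sum_jb_j^2$ and $V\succeq e^{-\ell}I$. So (E4) gives

$$\sup_Q|\phi^\top(\hat\vartheta-\vartheta)|\le C\rho\sqrt{\frac{d\ell}n}+\Lambda\sqrt N\,\frac{2\varepsilon}{C_1N}+\Lambda e^{-\ell/2}\|\vartheta\|\le\frac\varepsilon{100}$$

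for large $C_0$ and $C_1$. Similarly, (E1) gives $|\bar y_0-F(p)|\le\varepsilon$.

If $x\in Q^+$, then $x'=x^*+(x-x^*)/16$ lies in $Q$, and $x=16x'-15x^*$. The error on $Q^+$ is therefore at most $31\varepsilon/100$. Since $F(x)=(8F(\Pi(x))-F(p))/7$, the estimate (2) has error at most $\varepsilon$ on $Q^+$. ∎

### A.5. Proof of Theorem 3.4

**The first phase.** Property (a) holds because $D_0/\kappa\subseteq D^{\rm safe}$. For (b), points of $Q^+$ have $h\le1/16$, so $7x/8$ is safe. Property (c) holds because $256\varepsilon=1$.

Now suppose a phase is sound. The next set $Q^+$ is contained in $K'\cap Q^+$, since $\eta$ does not increase.

**The new anchor.** The point $z$ is safe and $112\varepsilon\le1/2$, so

$$\sigma_i(p')\ge\sigma_i(z)/2+112\varepsilon\,\sigma_i(0)\ge0.$$

We claim that for every $x\in K'\cap Q^+$ and every $i$,

$$7\sigma_i(x)+\sigma_i(p')\ge0.\tag{8}$$

There are three cases.

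- In a coarse phase, $\eta=\varepsilon$, and (5) gives $7\sigma_i(x)\ge-112\varepsilon\,\sigma_i(0)$.
- For a tight constraint in a fine phase, Lemma 3.3 gives $7\sigma_i(x)\ge-14\varepsilon$.
- For a loose constraint in a fine phase, $\eta=\beta$. Then (5) and Lemma 3.3 give $7\sigma_i(x)\ge-112\kappa\beta\ge-\omega_k/(8N)\ge-\sigma_i(z)/2$.

This proves (8), and with it (b) for the next phase.

The point $z$ puts weight $23/128$ on $p$ and total weight $105/128$ on the design points. By (c),

$$\operatorname{gap}(p')\le(184+210+112)\varepsilon=506\varepsilon\le1024\,(\varepsilon/2).$$

By (8), the point $(7x+p')/8$ is safe, so its gap is nonnegative. Hence $r(x)\le r^*+73\varepsilon$ on $K'\cap Q^+$.

**The new set.** Lemma 3.3 shows that $K\cap D^{\rm safe}\subseteq K'$. Consider

$$S=x^*+\frac1{256}\big((K\cap D^{\rm safe})-x^*\big)\subseteq K\cap D^{\rm safe}.$$

By (c), $\operatorname{gap}\le\varepsilon$ on $S$, so $\hat r\ge r^*-2\varepsilon$ there. By (a) and (6), $\operatorname{vol}S\ge e^{-d\ell}$. The search in the Eliminate step therefore succeeds whenever $\theta\le r^*-2\varepsilon$.

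Properties (b) and (c) give $-147\varepsilon\le\operatorname{gap}(x_1)\le256\varepsilon$. So the initial threshold lies in $[r^*,r^*+405\varepsilon]$. At most $410$ searches are made, and $\hat\theta>r^*-3\varepsilon$. The successful search returns a point of $K'\cap Q^+$, which gives $\hat\theta\le r^*+74\varepsilon$.

Thus $\hat\theta-76\varepsilon\le r^*-2\varepsilon$, so the next set contains $S$. This proves (a). Every point of the next $Q^+$ has $r(x)\ge\hat\theta-77\varepsilon\ge r^*-80\varepsilon$, which completes (c).

Finally, probes are safe by Lemma 3.1, and all other actions are safe by (b). ∎

### A.6. Proof of Theorem 3.5

**Probes.** Every probed point lies in $K$. If $h(x)\le16\eta$, then (c) gives $\operatorname{gap}(x)\le256\eta$. Otherwise, apply (c) to $x^*+\frac{16\eta}{h(x)}(x-x^*)\in Q^+$ to get $\operatorname{gap}(x)\le16h(x)$. So the regret bound of Lemma 3.1 applies to every probe.

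There are at most $\ell$ phases, each with at most $40\ell N+411$ searches. By Lemma 3.2 and (1), the total regret of all probes is at most

$$\mathsf P(1+\rho^2)\,\kappa\big(1/\omega+\sqrt{\zeta/\varepsilon_{\min}}\big).$$

**Sampling.** A Sample step has at most $N(2+C_1\rho^2d\ell/\varepsilon^2)$ rounds, each with gap at most $1024\varepsilon$. Splitting the phases at any level $\varepsilon_\circ>0$ bounds their total regret by

$$C\big(N+\rho^2d^2\ell^2/\varepsilon_\circ+T\varepsilon_\circ\big).$$

Optimizing over $\varepsilon_\circ$ gives $C(N+\rho d\ell\sqrt T)$.

**Final rounds.** The last anchor has gap at most $512\varepsilon_{\min}$. Altogether,

$$R_T\le C\big(\rho d\ell\sqrt T+T\varepsilon_{\min}\big)+\mathsf P(1+\rho^2)\Big(\frac Gw+\kappa\sqrt{\frac\zeta{\varepsilon_{\min}}}\Big).\tag{9}$$

Setting $\zeta=0$ and $\varepsilon_{\min}=1/T$ gives the stated bound.

For the running time, every searched set is the intersection of $D_0$ with at most $\ell(M+1)+1$ explicit half-spaces. There are at most $\mathsf P$ ellipsoid iterations in total, and every test in a probe consumes at least one round. ∎

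### A.7. Proof of Corollary 3.6

Run one copy of Safe-NME in each region, with phases in lockstep. After each phase, discard any region whose $\hat\theta$ is more than $77\varepsilon$ below the largest. After the last phase, play the anchor of any surviving region.

By Theorem 3.4, an optimal region always survives, and the optimum of every survivor is within $154\varepsilon$ of the global optimum. In every phase, gaps to the global optimum therefore exceed regional gaps by at most $C\varepsilon$. The regret bound of Lemma 3.1 uses only its hypothesis and the fact that the gap is affine and at most one, so it still applies.

The cost of the probes is thus multiplied by at most $CJ$. The sampling cost becomes $C(JN+J\rho^2d^2\ell^2/\varepsilon_\circ+T\varepsilon_\circ)$. Optimizing over $\varepsilon_\circ$ finishes the proof. ∎

## B. Proofs of Section 4

We use the chain rule for relative entropy and Pinsker's inequality. The arguments for Theorems 4.1(i) and 4.2 adapt the standard hypercube and finite-armed constructions (Lattimore & Szepesvári, 2020, Chapters 24 and 15).

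### B.1. Proof of Theorem 4.1

Let $m=d-1$ and $D_0=\{a(1,y):a\in[0,1],\ y\in[-1,1]^m\}$. The reward is $a$, and we take $y=0$ at the origin.

**Part (i).** Put $\epsilon=\rho/(2\sqrt T)$, so that $\epsilon m\le1/2$. For $v\in\{\pm1\}^m$, let

$$s_1=\Delta\big(1-a(2-\epsilon v^\top y)\big),$$

which is affine in the action. All other slacks equal $\Delta$. The optimal reward is $1/(2-\epsilon m)$, so a safe action has

$$\operatorname{gap}\ge\frac1{2-\epsilon m}-\frac1{2-\epsilon v^\top y}\ge\frac\epsilon5\,\#\{j:v_jy_j\le0\}.$$

Flipping $v_j$ changes the law of the interaction by relative entropy at most $2T\epsilon^2/\rho^2=1/2$, and so by total variation at most $1/2$. Apply this to the event that $y_j\le0$ in at least $T/2$ rounds. For uniform $v$, it follows that $v_jy_j\le0$ in at least $T/2$ rounds with probability at least $1/4$. This happens on a safe run with probability at least $1/8$.

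Summing over $j$, the average of $\bar R_T$ over $v$ is at least $\epsilon mT/80=\rho m\sqrt T/160$.

**Part (ii).** Put $b=w/G\le1/8$ and $J_0=\lfloor1/(8b)\rfloor$. For $j\le J_0$, let $a_j=\frac14+2jb\le\frac12$ and $A_j=[a_j-b,a_j]$. These intervals are disjoint.

In the *null* instance all slacks equal $\Delta$, so every action is safe and $r^*=1$. We use two versions of it.

1. Nothing is reported. Put $J=J_0$, $n=0$ and $i(j)=1$.
2. Put $J=\min\{M,J_0\}$, $n=\lfloor\rho^2/16\rfloor$ and $i(j)=j$. Constraint $j\le J$ is reported exactly when $a\in A_j$, and nothing else is reported.

For $j\le J$, *alternative $j$* replaces the slack of constraint $i(j)$ by $G(a_j-a)$ and reports it exactly when $a\ge a_j-b$. This instance satisfies all the assumptions, because $Ga_j\ge\Delta$.

Let $B_j$ be the event that the agent plays some $a>a_j$ after at most $n$ plays in $A_j$. Under alternative $j$ this is a violation, so it has probability at most $1/8$.

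Stop the interaction, before feedback, when the agent first chooses $a>a_j$ or makes its $(n+1)$-th choice in $A_j$. The stopped history determines $B_j$. At most $n$ of its readings have different laws in the two instances, and their means differ by at most $\Delta$. The relative entropy is therefore at most $n/(2\rho^2)\le1/32$. Hence $B_j$ has probability at most $1/4$ under the null.

By Markov's inequality, with null probability at least $1/2$, at most half of the events $B_j$ occur. In that case, either the agent never plays $a>1/2$, or it plays at least $n+1$ times in each of at least $J/2$ intervals. Every round with $a\le1/2$ costs at least $1/2$, so

$$\bar R_T\ge\tfrac14\min\{T,\ J(n+1)/2\}.$$

We have $J_0\ge G/(16w)$, and $n+1\ge\rho^2/16$ in the second version. Taking the better of the two versions proves the claim. ∎

### B.2. Proof of Theorem 4.2

There are unit vectors $u_1,\dots,u_M\in\mathbb R^{d-1}$ with $|u_i^\top u_j|\le1/8$ for $i\ne j$. Indeed, normalized random sign vectors fail this condition with probability at most $M(M-1)e^{-(d-1)/128}<1$.

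Let $D_0$ be the union of the segments $\Gamma_j=\{a(1,u_j):0<a\le1\}$ and the closed ball of radius $1/16$ centered at $e_1/16$. The reward is the first coordinate. Put

$$s_j(x)=\Delta\big(1-\chi_j\,(0,u_j)^\top x\big),\qquad\chi_j\in[3/2,2].$$

Off $\Gamma_j$ we have $s_j\ge3\Delta/4>w$, so the monitor may report constraint $j$ exactly on $\Gamma_j$.

In the null instance every $\chi_j$ equals $2$. Let $N_j$ be the number of plays in $\Gamma_j$, and choose $j$ with $\mathbb EN_j\le T/M$. Then $\mathbb P(N_j\ge T/2)\le2/M\le1/4$.

In the alternative, set $\chi_j=2-\epsilon$, where $\epsilon=\frac\rho2\sqrt{M/T}\le\frac12$. The relative entropy from the null is at most $T\epsilon^2/(2M\rho^2)=1/8$, so the total variation is at most $1/4$. Under the alternative, with probability at least $3/8$, the run is therefore safe and $N_j<T/2$.

The optimal reward is now at least $\frac12+\frac\epsilon4$, while safe actions outside $\Gamma_j$ earn at most $\frac12$. Hence $\bar R_T\ge3\epsilon T/64=3\rho\sqrt{MT}/128$. ∎

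## C. Proofs of Section 5

**Proof of Theorem 5.2.** Appendix A applies to general $\zeta$. Safety follows from Theorem 3.4, and the regret bound is (9) with $\varepsilon_{\min}=T^{-1/2}$. ∎

**Proof of Corollary 5.3.** Let $F_i$ be the distribution function of the noise. In every round and for every $i$, the agent can form the reading $\frac12-\mathbf 1\{s_i(x_t)+\xi_t^i<0\}$. Its noise is $\frac12$-sub-Gaussian, and its mean is $g_i(F_i'(0)s_i(x_t))$, where

$$g_i(y)=\tfrac12-F_i\big(-y/F_i'(0)\big).$$

This link is nondecreasing, with $g_i(0)=0$ and $g_i'(0)=1$. Its derivative is $(B/q_-^2)$-Lipschitz. The affine functions $F_i'(0)s_i$ define the same safe set as the $s_i$.

Apply Theorem 5.2 to these functions, with safety gap and band width both equal to $\Delta'=\min\{1,q_-\Delta\}$. The variation bound is $q_+G$, the noise level is $\max\{R,\frac12\}$, and $\zeta=B\Delta'/q_-^2$. ∎

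## D. Helpful Lemmas

**Lemma D.1 (Shallow cuts; Grötschel et al., 1988, Section 3.3).** *Suppose the boundary of a half-space meets the ball of radius $1/(2d)$ about the origin. Then its intersection with the unit ball lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(16d)}$ times that of the unit ball.*

For $d\ge2$, the standard formula gives the volume ratio

$$\Big(1+\frac{3}{4(d^2-1)}\Big)^{(d-1)/2}\Big(1-\frac1{2(d+1)}\Big)\le e^{-1/(8(d+1))}.$$

For $d=1$ the ratio is $3/4$.

**Theorem D.2 (Talagrand's comparison inequality; see Vershynin, 2018, Sections 8.5–8.6).** *Let $X$ be a random vector with $\mathbb Ee^{y^\top X}\le e^{\|y\|^2/2}$ for all $y$. Let $\mathcal A$ be a bounded set, and let $\mathbf g$ be a standard Gaussian vector. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$\sup_{y\in\mathcal A}|y^\top X|\le C\Big(\mathbb E\sup_{y\in\mathcal A}|y^\top\mathbf g|+\sqrt\ell\,\sup_{y\in\mathcal A}\|y\|\Big).$$
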